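\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\nF}[1]{\|#1\|_F}

\begin{document}
\title{An average-case error analysis of standard classical Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general bound on the loss of orthogonality of standard classical Gram--Schmidt is of order $\eps\kappa^{n-1}$, yet experiments usually show $\eps\kappa^2$. We analyze the algorithm on $m\times n$ matrices $A=U\Sigma V^T$ of rank $n$, where $U$ and $\Sigma$ are arbitrary and $V$ is a uniformly random orthogonal matrix. With probability at least $1-\delta$, and for all rounding errors allowed by the standard model, the computed factors satisfy $\nrm{R^TR-A^TA}\le m\gamma\eps\nrm{A}^2$ and $\nrm{I-Q^TQ}\le m\gamma\eps\kappa^2$, provided that the second bound is at most one.

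For every $\Sigma$ we have $\gamma\le(n\kappa/\delta)^C$ with an absolute constant $C$. A second bound on $\gamma$ depends on the local spacing of the singular values. It is independent of $\kappa$ for fixed $n$, and it gives $\gamma\le(n/\delta)^C$ for several standard test spectra, including geometric ones with $\log^2\kappa\le n$. This cannot hold for all spectra: in the same rounding model, no bound polynomial in $n/\delta$ can have an exponent of $\kappa$ below $2+c$, where $c>0$ is absolute.
\end{abstract}

\vspace{2ex}

Let $A=(a_1,\ldots,a_n)\in\R^{m\times n}$, $m\ge n\ge2$, have singular values $\sigma_1\ge\cdots\ge\sigma_n>0$ and condition number $\kappa=\sigma_1/\sigma_n$. In exact arithmetic, classical Gram--Schmidt yields $A=QR$, where $Q=(q_1,\ldots,q_n)$ has orthonormal columns and $R=(r_{jk})$ is upper triangular. We write $A_k$ and $Q_k$ for the first $k$ columns of $A$ and $Q$, and $R_k$ for the leading $k\times k$ block of $R$. Our subject is the textbook form of the method, called CGS--S in \cite{SBL06}.

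\begin{algorithm}[Standard classical Gram--Schmidt, CGS--S]\label{alg}
\mbox{}
\begin{tabbing}
\textbf{for} \= $k=1:n$ \qquad (with $Q_0$ and $s_1$ empty)\\
\> $s_k=Q_{k-1}^Ta_k$;\\
\> $v_k=a_k-Q_{k-1}s_k$;\\
\> $r_{kk}=\nrm{v_k}$; \ $q_k=v_k/r_{kk}$; \ $R(1:k-1,k)=s_k$;\\
\textbf{end}
\end{tabbing}
\end{algorithm}

Giraud et al.\ \cite{Gir05} stated that, with machine unit $\eps$, the computed factors satisfy
\begin{equation}\label{eq:claim}
\nrm{R^TR-A^TA}\le c(m,n)\eps\nrm{A}^2,\qquad \nrm{I-Q^TQ}\le c(m,n)\eps\kappa^2
\end{equation}
for a polynomial $c(m,n)$, as long as $c(m,n)\eps\kappa^2<1$. Smoktunowicz, Barlow and Langou \cite{SBL06} gave counterexamples, and proved \eqref{eq:claim} for a variant that obtains $r_{kk}$ from the Pythagorean identity. For Algorithm~\ref{alg} itself, the general bound is Kie\l basi\'nski's $O(\eps\kappa^{n-1})$ \cite{Kie74}. A recent proof that covers block methods is in \cite[Theorem~1]{CLMO24}.

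Nevertheless, the $\kappa^2$ law is what one observes on many matrices. Yamamoto \cite{Yam16} drew attention to this discrepancy and studied the algorithm by means of Hadamard products. The situation resembles that of Gaussian elimination with partial pivoting, where polynomial growth has been proved for Gaussian matrices \cite{HT24}. For Gram--Schmidt the dependence on $\kappa$ is the whole question, so we must allow arbitrary singular values.

We therefore ask whether \eqref{eq:claim} is true when only the right singular vectors are random. This covers the \texttt{randsvd} test matrices \cite[Chapter~28]{Hig02}. We show that the exponent $n-1$ drops to an absolute constant, that \eqref{eq:claim} holds when the singular values are not too widely spaced, and that some such restriction is necessary.

We use the standard model of arithmetic \cite[Chapter~2]{Hig02}. Each operation, square root and stored entry of $A$ carries a relative error of at most $\eps$, and there is no underflow or overflow. In contrast to noise models such as \cite{LLM24}, the errors are otherwise arbitrary and may depend on $A$. Our upper bounds neglect no terms in $\eps^2$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

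To measure the spacing of the singular values, put $\lambda_i=\sigma_i^2$. For $k=1,\ldots,n-1$ define $t_k>0$ and $w_k$ by
\begin{equation}\label{eq:wk}
\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+t_k}=k,\qquad w_k=\sum_{i=1}^n\frac{\lambda_it_k}{(\lambda_i+t_k)^2}.
\end{equation}
Thus $w_k$ is a smoothed count of the $\lambda_i$ that are comparable to $t_k$. For $x\ge1$ let
\begin{equation}\label{eq:Omega}
\Omega(x)=\#\{k:w_k\le x\}+\sum_{k:\,w_k>x}w_k^{-2}.
\end{equation}
This function is nondecreasing, and $\Omega(x)\le\min\{n,\,x^2\Omega(1)\}$.

\begin{thm}\label{thm:main}
There is an absolute constant $C\ge2$ with the following property. Let $A=U\Sigma V^T$, where $U$ has orthonormal columns, $\Sigma=\operatorname{diag}(\sigma_i)$ is fixed, and $V$ is Haar distributed on the orthogonal group. For $0<\delta<1$ put
\begin{equation}\label{eq:gamma}
\gamma=\Bigl(\frac n\delta\,\min\bigl\{\kappa,\ e^{\Omega(x)}\bigr\}\Bigr)^{C},\qquad x=C\log\frac2\delta .
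\end{equation}
There is an event of probability at least $1-\delta$, determined by $A^TA$, on which the following holds for every $\eps$ with $m\gamma\eps\kappa^2\le1$ and all admissible rounding errors. Algorithm~\ref{alg} does not break down, and
\begin{equation}\label{eq:main}
\nrm{R^TR-A^TA}\le m\gamma\eps\nrm{A}^2,\qquad \nrm{I-Q^TQ}\le m\gamma\eps\kappa^2 .
\end{equation}
\end{thm}

The first term in the minimum gives an exponent of $\kappa$ that does not depend on $n$. The second gives $\gamma\le(ne^n/\delta)^C$. So for fixed $m$, $n$ and $\delta$, the loss of orthogonality is $O(\eps\kappa^2)$ uniformly over all spectra.

Theorem~\ref{thm:main} rests on a deterministic bound. Let $G_k=A_k^TA_k$ and
\begin{equation}\label{eq:xk}
x_k=\frac{G_k^{-1}e_k}{e_k^TG_k^{-1}e_k}\in\R^k .
\end{equation}
The last entry of $x_k$ is $1$, and $A_kx_k$ is the exact value of $v_k$. Let $P$ be the lower triangular matrix with entries $P_{ki}=(x_k)_i^2/\nrm{x_k}^2$ for $i\le k$, and define
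\[
\Gamma=\|P^{-1}\|_\infty .
\]
The rows of $P$ sum to one, so $\Gamma\ge1$.

\begin{thm}\label{thm:det}
There is an absolute constant $C$ such that, for every $A$ of rank $n$ with $Cmn^2\Gamma^2\eps\kappa^2\le1$, Algorithm~\ref{alg} does not break down and
\[
\nrm{R^TR-A^TA}\le Cmn^2\Gamma\eps\nrm{A}^2,\qquad \nrm{I-Q^TQ}\le Cmn^2\Gamma\eps\kappa^2 .
\]
\end{thm}

Up to a row scaling, $P$ is the Hadamard square of the exact $R^{-T}$. The idea of using a Hadamard product for this algorithm is already in \cite{Yam16}, and our treatment of the off-diagonal part of $R^TR-A^TA$ follows \cite{SBL06}. The main work is to bound $\Gamma$ for random $V$. We do so by removing the columns of $A$ in reverse order, which turns each row of $P^{-1}$ into a function of a Markov chain. The appendices contain the proofs of all three theorems.

\begin{remark}\label{rem:inv}
Theorem~\ref{thm:main} applies to any random $A$ of rank $n$ whose law is invariant under right multiplication by orthogonal matrices, with $\gamma$ computed from the singular values of $A$. To see this, multiply $A$ by an independent Haar matrix and condition on the original $A$. An instance is a full rank sketch $BX$ with $B$ fixed and $X$ Gaussian, as in the randomized range finder \cite{HMT11}.
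\end{remark}

\begin{remark}
To use \eqref{eq:gamma} one need not solve \eqref{eq:wk}, because
\begin{equation}\label{eq:spacing}
w_k\ge\frac p4\,\frac{\sigma_{k+p}}{\sigma_{k+1-p}},\qquad 1\le p\le\min\{k,n-k\}.
\end{equation}
Indeed, let $f_i=\lambda_i/(\lambda_i+t_k)$ and $F=\sum_{i>k}f_i=\sum_{i\le k}(1-f_i)$. Either $f_{k+1}\le1/2$ or $f_k\ge1/2$, so $w_k=\sum_if_i(1-f_i)\ge F/2$. Let $r\le1$ be the ratio of singular values in \eqref{eq:spacing}. The product of $\lambda_{k+p}/t_k$ and $t_k/\lambda_{k+1-p}$ is $r^2$, so one of them is at least $r$. Hence $F\ge p\max\{f_{k+p},1-f_{k+1-p}\}\ge pr/2$.
\end{remark}

\begin{example}\label{ex:flat}
Suppose that the singular values are in arithmetic progression, or are all equal except the first, or are all equal except the last, or are $\sigma_i=1/i$. Take $p=\lfloor\min\{k,n-k\}/2\rfloor$. When $p\ge1$ the ratio in \eqref{eq:spacing} is at least $1/3$, so $w_k\ge p/12$. It follows that $\Omega(x)\le Cx$ and $\gamma\le(n/\delta)^C$. The factor $\gamma$ is thus polynomial in $n/\delta$ however large $\kappa$ is.
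\end{example}

\begin{example}\label{ex:geo}
Let $\sigma_i=\kappa^{-(i-1)/(n-1)}$ and $\ell=\max\{1,\log\kappa\}$. Taking $p=\min\{k,n-k,\lfloor n/\ell\rfloor\}$ in \eqref{eq:spacing} gives $w_k\ge cp$. Therefore
\[
\Omega(1)\le C(1+\ell^2/n).
\]
If $\log^2\kappa\le n$, then $\gamma\le(n/\delta)^C$ for every $\delta$. For in that case $w_k\ge c\min\{k,n-k,\sqrt n\}$. When $x<c\sqrt n$ this gives $\Omega(x)\le Cx$, and otherwise $\log\kappa\le\sqrt n\le x/c$.
\end{example}

These examples might suggest that \eqref{eq:claim} holds with high probability for every spectrum. The next theorem shows that it does not, even when only one rounding error is committed.

\begin{thm}\label{thm:lower}
There are absolute constants $\rho\in(0,1)$ and $c,C>0$ with the following property. Let $n\ge3$, let $D=\operatorname{diag}(d_i)$ with $0<d_{i+1}\le\rho d_i$, and let $A=DX$, where $X$ is an $n\times n$ standard Gaussian matrix. Carry out Algorithm~\ref{alg} exactly, except that $r_{11}=(1+t)\nrm{a_1}$. Then the amplification factor
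\[
\mathcal A=\Bigl|\frac{d}{dt}\,q_{n-1}^Tq_n\Bigr|_{t=0}
\qquad\text{satisfies}\qquad
\E\log\mathcal A\ge\log\frac{d_1^2}{d_{n-1}d_n}+cn-C .
\]
\end{thm}

\begin{example}\label{ex:lower}
Take $d_i=\rho^i$. By Theorem~\ref{thm:lower}, and since $\E\log\kappa(X)\le\log n+C$ \cite{Ede88},
\begin{equation}\label{eq:compare}
\E\log\mathcal A\ge2n\log(1/\rho)+cn-C,\qquad \E\log\kappa\le n\log(1/\rho)+\log n+C .
\end{equation}
Put $c'=c/(2\log(1/\rho))$. Suppose that Theorem~\ref{thm:main} held with $\gamma=(n/\delta)^K\kappa^{c'}$ for some constant $K$. The error $t=\eps$ in the first square root is admissible. Using Remark~\ref{rem:inv} and letting $\eps\to0$, we would get $\mathcal A\le n(n/\delta)^K\kappa^{2+c'}$ with probability at least $1-\delta$, for every $\delta$. Hence
\[
\E\log\mathcal A\le(2+c')\,\E\log\kappa+(K+1)\log n+K,
\]
which contradicts \eqref{eq:compare} for large $n$. In the same way, Theorem~\ref{thm:det} and \eqref{eq:compare} give $\E\log\Gamma\ge cn-C\log n$. So the exponential growth in $n$ that \eqref{eq:gamma} permits does occur.
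\end{example}

\section*{Conclusion}

When the right singular vectors are random, the loss of orthogonality of standard classical Gram--Schmidt is bounded, with high probability, by $\eps$ times a fixed polynomial in $m$, $n$ and $\kappa$, provided that this bound is at most one. The bounds \eqref{eq:claim}, which are false in the worst case, hold with high probability for the spectra of Example~\ref{ex:flat} and for geometric spectra with $\log^2\kappa\le n$. Over all spectra, the best exponent of $\kappa$ in the standard model is finite and strictly greater than two.

We have not determined that exponent, and our constants are not meant for numerical use. The lower bound concerns the standard model rather than a particular floating point format. It is proved only for rapidly decaying spectra, and we do not know whether $e^{c\Omega(1)}$ is a lower bound for $\Gamma$, up to powers of $n$, for every spectrum.

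\section*{Appendix A. Proof of Theorem \ref{thm:det}}

All the bounds are homogeneous, so we take $\nrm{A}=1$. Each computed $q_j$ has norm $1+O(m\eps)$. Thus $\nF{Q_{k-1}}\le\sqrt{2n}$, however poor the orthogonality is. The usual bounds for inner products \cite[Chapter~3]{Hig02} then give, with $\eta=Cmn\eps$,
\[
\nrm{s_k-Q_{k-1}^Ta_k}\le\eta,\qquad \nrm{v_k-(a_k-Q_{k-1}s_k)}\le\eta,
\]
and, if $v_k\ne0$,
\[
\nrm{r_{kk}q_k-(a_k-Q_{k-1}s_k)}\le\eta,\qquad \bigl|\nrm{q_k}^2-1\bigr|\le\eta .
\]
In particular $\tilde A_k=Q_kR_k$ satisfies $\nrm{\tilde A_k-A_k}\le\sqrt n\,\eta$. By the hypothesis of the theorem we may assume that $30000\,n\eta\Gamma^2\kappa^2\le1$. With $\zeta=70n\eta\Gamma$, this gives
\begin{equation}\label{eq:small}
\kappa^2\zeta\le\tfrac12,\qquad 6\kappa^2\zeta^2\le n\eta .
\end{equation}

Split $E_k=R_k^TR_k-G_k$ into its diagonal part $\Delta_k$ and its off-diagonal part $O_k$. We show by induction that $v_k\neq0$ and
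\begin{equation}\label{eq:ind}
\nrm{O_ke_k}\le3\sqrt n\,\eta,\qquad |x_k^T\Delta_kx_k|\le65n\eta\nrm{x_k}^2 .
\end{equation}
The numbers $x_j^T\Delta_jx_j/\nrm{x_j}^2$, $j\le k$, are obtained by applying the leading $k\times k$ block of $P$ to the diagonal of $\Delta_k$. Since $P$ is triangular, the validity of \eqref{eq:ind} through step $k$ implies
\begin{equation}\label{eq:cons}
\nrm{\Delta_k}\le65n\eta\Gamma,\qquad \nrm{O_k}\le5n\eta,\qquad \nrm{E_k}\le\zeta .
\end{equation}

Assume the claim through step $k-1$, so that $\nrm{R_{k-1}}\le2$. Let $\hat x\in\R^k$ have leading part $-R_{k-1}^{-1}s_k$ and last entry $1$. Then $v_k=(\tilde A_{k-1},a_k+f)\hat x$ with $\nrm f\le\eta$. This matrix is within $\sqrt n\,\eta<\sigma_n$ of $A_k$, so $v_k\ne0$. The new off-diagonal column of $E_k$ is
\[
R_{k-1}^Ts_k-A_{k-1}^Ta_k=(\tilde A_{k-1}-A_{k-1})^Ta_k+R_{k-1}^T(s_k-Q_{k-1}^Ta_k).
\]
This proves the first bound in \eqref{eq:ind}, and hence $\nrm{O_k}\le5n\eta$.

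Since $R_k\hat x=r_{kk}e_k$ and $\tilde A_k\hat x=r_{kk}q_k$,
\[
|\hat x^TE_k\hat x|=\Bigl|\nrm{\tilde A_k\hat x}^2/\nrm{q_k}^2-\nrm{A_k\hat x}^2\Bigr|\le(8+3\sqrt n)\eta\nrm{\hat x}^2 .
\]
Thus $|\hat x^T\Delta_k\hat x|\le16n\eta\nrm{\hat x}^2$.

It remains to replace $\hat x$ by $x_k$. These vectors have the same last entry, and the first $k-1$ entries of $(G_k+E_k)\hat x$ and of $G_kx_k$ vanish. The first $k-1$ rows of $E_k$ involve only $\Delta_{k-1}$ and $O_k$, so they form a matrix of norm at most $\zeta$. It follows that $\nrm{\hat x-x_k}\le\kappa^2\zeta\nrm{\hat x}$, and so $\nrm{\hat x}\le2\nrm{x_k}$. The last entry of $\Delta_k$ cancels in $x_k^T\Delta_kx_k-\hat x^T\Delta_k\hat x$. Therefore
\[
|x_k^T\Delta_kx_k|\le16n\eta\nrm{\hat x}^2+\zeta\nrm{\hat x-x_k}\bigl(\nrm{\hat x}+\nrm{x_k}\bigr)\le(64n\eta+6\kappa^2\zeta^2)\nrm{x_k}^2 .
\]
By \eqref{eq:small}, this completes the induction.

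The first assertion of the theorem is \eqref{eq:cons} with $k=n$. It gives $\nrm{R^{-1}}^2\le2\kappa^2$, and the second assertion follows from
\[
I-Q^TQ=R^{-T}\bigl(E_n+A^TA-\tilde A_n^T\tilde A_n\bigr)R^{-1}. \tag*{$\square$}
\]

\section*{Appendix B. Proof of Theorem \ref{thm:main}}

Three lemmas are needed. From here on, $g$ denotes a standard Gaussian vector. For symmetric $W$ and positive definite $M$, put
\[
\Psi(W)=\nF{W}^2+(\tr W)^2,\qquad \theta(M)=\nrm{M}/\tr M .
\]
The first lemma describes one step of the reversed process. Its point is that the growth is of second order in $\theta$. The trace term in $\Psi$ is what makes this possible.

\begin{lem}\label{lem:step}
Let $u=Mg/(g^TMg)$ and $W'=W-(g^TWg)\,uu^T$. Then, in every dimension,
\[
\E\,\Psi(W')^{1/8}\le\bigl(1+C\theta(M)^2\bigr)\Psi(W)^{1/8}.
\]
\end{lem}

\begin{proof}
We may take $M$ diagonal with $\tr M=1$ and $M_{11}=\theta=\theta(M)$. Write $a=\tr W$, $b=\nF W$, $y=g^TWg$ and $z=g^TMg$. Then
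\begin{equation}\label{eq:u}
\nrm{u}^2\le\theta/z\le g_1^{-2},\qquad \E y^2=a^2+2b^2\le2\Psi(W).
\end{equation}

Suppose that $\theta>1/10$. Since $\Psi^{1/2}$ is a norm, $\Psi(W')^{1/2}\le\Psi(W)^{1/2}+\sqrt2\,|y|g_1^{-2}$. H\"older's inequality gives
\[
\E\,\Psi(W')^{1/8}\le\Psi(W)^{1/8}+2^{1/8}(\E y^2)^{1/8}\bigl(\E|g_1|^{-4/7}\bigr)^{7/8}\le C\,\Psi(W)^{1/8},
\]
which suffices in this case.

Now let $\theta\le1/10$. With $J=MWM+aM^2$,
\begin{equation}\label{eq:expand}
\Psi(W')=\Psi(W)-2y\,(g^TJg)/z^2+2y^2\nrm{u}^4 .
\end{equation}
For $s\ge0$ let $K=(I+2sM)^{-1}$ and $\varphi(s)=(\det K)^{1/2}$. Concavity of the logarithm gives $\varphi(s)\le(1+s/5)^{-5}$. The weight $e^{-sz}$ turns the law of $g$ into $\varphi(s)$ times the Gaussian law with covariance $K$. Since $z^{-2}=\int_0^\infty se^{-sz}\,ds$, every symmetric $B$ satisfies
\begin{equation}\label{eq:laplace}
\E\,\frac{y\,(g^TBg)}{z^2}=\int_0^\infty s\varphi(s)\bigl[\tr(WK)\tr(BK)+2\tr(WKBK)\bigr]ds .
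\end{equation}

Put $\mu=(\tr M^2K)^{1/2}$, so that $\nF{MK}\le\mu\le\sqrt\theta$. Using $K=I-2sMK$ and the Cauchy--Schwarz inequality, we obtain
\[
|\tr(WK)-a|\le2sb\mu,\qquad |\tr(JK)-a\mu^2|\le\theta b\mu .
\]
Also $\tr(WMKWMK)\ge0$, so
\[
\tr(WKJK)\ge a\tr(WM^2K^2)\ge-|a|\theta b\mu .
\]
For $B=J$, the bracket in \eqref{eq:laplace} is therefore at least
\[
a^2\mu^2-(3+2s)\theta b\,|a|\mu-2s\theta^2b^2\ \ge\ -\theta^2b^2\bigl[(3+2s)^2/4+2s\bigr].
\]
Hence $\E[y(g^TJg)/z^2]\ge-C\theta^2b^2$.

For $B=W$, the bracket is at most $(|a|+2sb)^2+2b^2$. With \eqref{eq:u}, this gives $\E[y^2\nrm u^4]\le\theta^2\E[y^2/z^2]\le C\theta^2\Psi(W)$. By \eqref{eq:expand}, $\E\Psi(W')\le(1+C\theta^2)\Psi(W)$, and Jensen's inequality finishes the proof.
\end{proof}

For positive semidefinite $N\in\R^{n\times n}$ and $Z\in\R^{n\times j}$, let
\[
N/Z=N^{1/2}(I-\Pi)N^{1/2},
\]
where $\Pi$ is the orthogonal projector onto the range of $N^{1/2}Z$. It follows that
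\begin{gather}
y^T(N/Z)y=\min_{f\in\R^j}\,(y-Zf)^TN(y-Zf),\label{eq:var}\\
\nrm{N/Z}=\max\bigl\{\nrm y^2:\ y=N^{1/2}v,\ \nrm v\le1,\ Z^Ty=0\bigr\}.\label{eq:section}
\end{gather}
By \eqref{eq:var}, $N/Z$ depends only on the range of $Z$, and $N/(Z_1,Z_2)=(N/Z_1)/Z_2$. If $Z^TNZ$ is invertible, then $N/Z=N-NZ(Z^TNZ)^{-1}Z^TN$.

For Gaussian $Z$ this is the residual of a random sketch, for which related estimates appear in \cite{HMT11,DLLM20}. We need a version whose failure probability depends only on the quantity $w$ below. The proof combines the standard leave-one-out resolvent identity with Gordon's theorem.

\begin{lem}\label{lem:sketch}
Let $N$ be positive definite with eigenvalues $\nu_i$. Let $t>0$ be such that $k=\sum_i\nu_i/(\nu_i+t)$ is an integer, and put $w=\sum_i\nu_it/(\nu_i+t)^2$. Let $Z$ be a standard Gaussian matrix with $k-1$ or $k$ columns. With probability at least $1-Ce^{-cw}$,
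\[
\tr(N/Z)\le33kt,\qquad \nrm{N/Z}\le Ckt/w .
\]
\end{lem}

\begin{proof}
We may assume that $N$ is diagonal, $t=1$ and $w\ge32$. Note that $w\le k$. Write $Z=(Z_1,Z_2)$, where $Z_1$ has $j=\lceil k-w/2\rceil$ columns. Then $Z_2$ has $p\ge w/4$ columns. Let $z_i^T$ be the rows of $Z_1$, and put
\[
B=wI+\sum_i\nu_iz_iz_i^T,\qquad K_i=(B-\nu_iz_iz_i^T)^{-1},\qquad y_i=z_i^TK_iz_i .
\]
The matrix $K_i$ is independent of $z_i$, and $\nrm{K_i}\le1/w$. By interlacing, $\tau=\tr B^{-1}$ and $\tau_i=\tr K_i$ satisfy $\tau\le\tau_i\le\tau+1/w$.

We first show that $\tau\ge1/8$ with high probability. Put $b_i=\nu_i/(1+\nu_i)^2$, so that $\sum_ib_i=w$. The Sherman--Morrison formula, followed by the tangent line bound at $y_i=1$, gives
\[
k-\frac w2\le\tr(B^{-1}B)=w\tau+\sum_i\frac{\nu_iy_i}{1+\nu_iy_i}\le w\tau+k-w+\sum_ib_iy_i .
\]
So $\tau<1/8$ implies $\sum_i(b_i/w)\,y_i\mathbf 1_{\{\tau_i\le1/4\}}\ge3/8$. When $\tau_i\le1/4$ and $s=w/10$,
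\[
\E[e^{sy_i}\mid K_i]=\det(I-2sK_i)^{-1/2}\le e^{5s/16}.
\]
Convexity of the exponential and Markov's inequality give $\Prob(\tau<1/8)\le e^{-w/160}$.

Next, $N/Z_1\preceq N-NZ_1B^{-1}Z_1^TN$, and so
\begin{equation}\label{eq:trace}
\tr(N/Z_1)\le\sum_i\frac{\nu_i}{1+\nu_iy_i}\le k+\sum_i\frac{\nu_i}{1+\nu_i}\,\frac1{y_i}.
\end{equation}
When $\tau_i\ge1/8$, concavity of the logarithm gives $\E[e^{-sy_i}\mid K_i]\le(1+2s/w)^{-w/16}$ for $s\ge0$. With $r=\lfloor w/32\rfloor$, it follows that
\[
\E[y_i^{-r}\mid K_i]\le\frac1{(r-1)!}\int_0^\infty\frac{s^{r-1}\,ds}{(1+2s/w)^{w/16}}=\prod_{l=1}^r\frac{w/2}{w/16-l}\le16^r .
\]
Insert the indicators $\mathbf 1_{\{\tau_i\ge1/8\}}$ into the last sum of \eqref{eq:trace}. The resulting sum has $L^r$ norm at most $16k$, so it exceeds $32k$ with probability at most $2^{-r}$. All the indicators equal one when $\tau\ge1/8$. Hence $N'=N/Z_1$ has trace at most $33k$, except with probability $Ce^{-cw}$. Since $N/Z\preceq N'$, the first assertion follows.

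For the second, condition on $Z_1$. Gordon's theorem \cite[Corollary~1.2]{Gor88} states that a nonempty closed subset $\mathcal S$ of the unit sphere satisfies
\[
\E\min_{y\in\mathcal S}\nrm{Z_2^Ty}\ge\E\nrm{g'}-\E\max_{y\in\mathcal S}g^Ty,
\]
where $g'$ is standard Gaussian in $\R^p$. Here $\E\nrm{g'}\ge\sqrt{p/2}$. Let $h^2=16\tr(N')/p$, and let $\mathcal S$ consist of the unit vectors of the form $(N')^{1/2}v/h$ with $\nrm v\le1$. By \eqref{eq:section}, $\nrm{N'/Z_2}\ge h^2$ only if $\mathcal S$ meets the kernel of $Z_2^T$. If $\mathcal S$ is nonempty, the last expectation above is at most $\sqrt p/4$, so the expected minimum is at least $0.45\sqrt p$. The minimum is a $1$-Lipschitz function of $Z_2$. By Gaussian concentration it vanishes with probability at most $e^{-p/10}$. Outside this event, $\nrm{N/Z}\le64\tr(N')/w$.
\end{proof}

Let $h_1,\ldots,h_n$ be the columns of $V^T$, let $H_k=(h_1,\ldots,h_k)$, and let $\Lambda=\Sigma^2$. Then $G_k=H_k^T\Lambda H_k$. Let $\mathcal F_k$ be the $\sigma$-field generated by $h_{k+1},\ldots,h_n$, which grows as $k$ decreases. Given $\mathcal F_k$, the range $\mathcal H_k$ of $H_k$ is known, and $h_k$ is uniform on its unit sphere. By the block inverse formula,
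\[
M_k:=H_kG_k^{-1}H_k^T=\Lambda^{-1}/(h_{k+1},\ldots,h_n).
\]
Thus $M_k$ is $\mathcal F_k$-measurable and $M_{k-1}=M_k/h_k$. We regard $M_k$ as a positive definite operator on $\mathcal H_k$, and set
\[
\theta_k=\theta(M_k),\qquad \Theta=\sum_{k=2}^{n-1}\theta_k^2 .
\]

\begin{lem}\label{lem:theta}
We have $\E e^{2\Theta/\pi}\le n\kappa^2$. Moreover, if $x\ge C\log(2/\delta)$, then $\Theta\le C\Omega(x)$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Condition on $\mathcal F_k$ and put $M=M_k/\tr M_k$. Write $h_k=g/\nrm g$ with $g$ Gaussian in $\mathcal H_k$, and let $g_1$ be its component along a top eigenvector of $M$. Then
\[
\frac{\tr M_{k-1}}{\tr M_k}=1-\frac{g^TM^2g}{g^TMg}\le1-\theta_k^2\,\frac{g_1^2}{g^TMg}.
\]
By Cauchy--Schwarz, the last quotient has mean at least $(\E|g_1|)^2/\E(g^TMg)=2/\pi$. So $\E[\tr M_{k-1}\mid\mathcal F_k]\le e^{-2\theta_k^2/\pi}\tr M_k$. Iterating gives $\E[e^{2\Theta/\pi}\tr M_1]\le\tr M_n\le n/\lambda_n$. Since $\tr M_1\ge1/\lambda_1$, the first assertion follows.

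For the second, we show that
\begin{equation}\label{eq:bad}
\Prob(\theta_k>C/w_k)\le Ce^{-cw_k}.
\end{equation}
Apply Lemma~\ref{lem:sketch} with $N=\Lambda^{-1}$ and $t=1/t_k$. Its two parameters are then $n-k$ and $w_k$. In particular $w_k\le n-k$, and except with probability $Ce^{-cw_k}$,
\begin{equation}\label{eq:Mnorm}
\nrm{M_k}\le C(n-k)/(t_kw_k).
\end{equation}

To bound $\tr M_k$ from below, note that $1/(G_k^{-1})_{kk}=h_k^TSh_k$ with $S=\Lambda/H_{k-1}$. Lemma~\ref{lem:sketch} with $N=\Lambda$ and $t=t_k$ gives $\tr S+w_k\nrm S\le Ckt_k$, except with probability $Ce^{-cw_k}$. Given $H_{k-1}$, we have $h_k=g/\nrm g$ with $g$ Gaussian in a space of dimension $n-k+1$. The chi-square tail bounds \cite[Lemma~1]{LM00} give
\[
\Prob\bigl(g^TSg>2\tr S+3w_k\nrm S\bigr)\le e^{-w_k},\qquad
\Prob\bigl(\nrm g^2<(n-k)/2\bigr)\le e^{-(n-k)/16}.
\]
Hence $(G_k^{-1})_{kk}\ge c(n-k)/(kt_k)$, except with probability $Ce^{-cw_k}$. All diagonal entries of $G_k^{-1}$ have the same law. By Markov's inequality, at least half of them obey this bound, except with twice that probability. Then $\tr M_k\ge c(n-k)/t_k$, which with \eqref{eq:Mnorm} proves \eqref{eq:bad}.

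Let $b$ be the number of $k$ with $w_k>x$ and $\theta_k>C/w_k$. Since $\theta_k\le1$, we have $\Theta\le C\Omega(x)+b$. By \eqref{eq:bad},
\[
\E b\le Ce^{-cx/2}\sum_{w_k>x}e^{-cw_k/2}\le C\delta\,\Omega(x),
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first find a formula for row $k$ of $P^{-1}$. Let $W_k=e_ke_k^T\in\R^{k\times k}$. For $j=k,\ldots,1$, put $y_j=(W_j)_{jj}$, and let $W_{j-1}$ be the leading block of order $j-1$ of $W_j-y_jx_jx_j^T$. The $(j,j)$ entry of the latter matrix is zero. So every diagonal matrix $\Delta$, with leading blocks $\Delta_j$, satisfies
\[
\tr(W_j\Delta_j)=\tr(W_{j-1}\Delta_{j-1})+y_j\,x_j^T\Delta_jx_j .
\]
Summing over $j$ shows that $(P^{-1})_{kj}=y_j\nrm{x_j}^2$. Taking $\Delta=I$ then gives
\begin{equation}\label{eq:row}
(P^{-1})_{kj}=\tr W_j-\tr W_{j-1},\qquad \tr W_k=1,\quad \tr W_0=0 .
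\end{equation}

Let $k\ge2$, and identify $W_j$ with the operator $H_jW_jH_j^T$ on $\mathcal H_j$. By \eqref{eq:xk}, $W_{j-1}$ is then the compression to $\mathcal H_{j-1}$ of
\[
W_j-(h_j^TW_jh_j)\,\frac{M_jh_jh_j^TM_j}{(h_j^TM_jh_j)^2}.
\]
It follows that $W_j$ is $\mathcal F_j$-measurable for $j<k$. The displayed expression is unchanged when $h_j$ is rescaled, so $h_j$ may be replaced by a Gaussian vector in $\mathcal H_j$. The compression preserves the trace and does not increase the Frobenius norm. Lemma~\ref{lem:step} therefore shows that
\[
\Psi(W_j)^{1/8}\exp\Bigl(-C\sum_{j<l<k}\theta_l^2\Bigr),\qquad j=k-1,k-2,\ldots,1,
\]
is a nonnegative supermartingale.

Its initial value is at most $2^{1/8}\nrm{x_k}^{1/2}$. As in \eqref{eq:u}, $\nrm{x_k}\le1/|h_k^T\alpha|$, where $\alpha$ is an $\mathcal F_k$-measurable top unit eigenvector of $M_k$. So the initial value has mean at most $Cn^{1/4}$. Apply the maximal inequality at level $Cn^{5/4}/\delta$ and take a union bound over $k$. Since $|\tr W_j|\le\Psi(W_j)^{1/2}$, formula \eqref{eq:row} gives
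\[
\Gamma\le Cn^6\delta^{-4}e^{C\Theta}
\]
with probability at least $1-\delta/3$.

By Lemma~\ref{lem:theta}, each of the bounds $\Theta\le\frac\pi2\log(3n\kappa^2/\delta)$ and $\Theta\le C\Omega(x)$ fails with probability at most $\delta/3$. When all three bounds hold,
\[
\Gamma\le\Bigl(\frac n\delta\min\{\kappa,e^{\Omega(x)}\}\Bigr)^{C}.
\]
If the constant in \eqref{eq:gamma} is large enough, $\gamma$ then exceeds the factor $Cn^2\Gamma^2$ of Theorem~\ref{thm:det}, and \eqref{eq:main} follows.
\end{proof}

\section*{Appendix C. Proof of Theorem \ref{thm:lower}}

Here we follow the error forward in time, with the help of two lemmas. Let $S\ne0$ be positive semidefinite with top unit eigenvector $\alpha$, and let $Y\neq0$ be symmetric. Put
\[
\omega(S)=\frac{\tr S}{\nrm S}-1,\qquad \chi(S,Y)=\frac{(\alpha^TY\alpha)^2}{\nF Y^2}.
\]
One step of the process is
\begin{equation}\label{eq:forward}
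z=\frac{Sg}{g^TSg},\qquad S'=S/g,\qquad Y'=Y-Ygz^T-zg^TY .
\end{equation}
Its logarithmic growth is $L=\log(\nF{Y'}^2/\nF Y^2)$.

\begin{lem}\label{lem:drift}
The following hold uniformly in the dimension, in $S$ and in $Y$.
\begin{enumerate}
\item[(a)] $\E L^2\le C$.
\item[(b)] $\E L\ge\log(2-\chi(S,Y))-o(1)$ as $\omega(S)\to0$.
\item[(c)] There is an absolute $\beta\in(0,1/10]$ such that, if $0<\omega(S)\le\beta$ and $\chi(S,Y)>1-\beta$, then with probability at least $1/8$ either $\omega(S')>\beta$ or $\chi(S',Y')\le1-\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\nF Y=1$, $S=\operatorname{diag}(\nu_i)$ and $\alpha=e_1$.

(a) As in \eqref{eq:u}, $\nrm z\le1/|g_1|$. So $\nF{Y'}\le1+2\nrm{Yg}/|g_1|$, which bounds the positive part of $L$ in mean square. For the negative part, scale $S$ so that $\tr S=1$, and consider the matrix polynomial
\[
F(g)=(g^TSg)Y'=(g^TSg)Y-Ygg^TS-Sgg^TY .
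\]
We claim that $\E\nF F^2\ge1/8$. The entries of $\E F$ are $(1-\nu_i-\nu_l)Y_{il}$, which proves the claim if $\nu_1\le1/4$. Otherwise expand $F$ in the orthogonal polynomials $1$, $g_i^2-1$ and $g_ig_l$, $i<l$. The coefficient of $g_1^2-1$ is $\nu_1(Y-Ye_1e_1^T-e_1e_1^TY)$. For $l>1$, the $(1,1)$ entry of the coefficient of $g_1g_l$ is $-2\nu_1Y_{1l}$. These terms contribute
\[
2\nu_1^2\Bigl(1-2\sum_{l>1}Y_{1l}^2\Bigr)+4\nu_1^2\sum_{l>1}Y_{1l}^2=2\nu_1^2\ge\frac18
\]
to $\E\nF F^2$, as claimed.

The Carbery--Wright inequality \cite[Theorem~8]{CW01} states that $\Prob(|f(g)|\le s\,\E|f(g)|)\le Cs^{1/4}$ for every nonzero polynomial $f$ of degree at most four. Apply it to $f=\nF F^2$. Since $L=\log f-2\log(g^TSg)$ and $\E(g^TSg)=1$, the negative part of $L$ has uniformly exponential tails.

(b) First let $S=e_1e_1^T$, and call the result of \eqref{eq:forward} $Y_0'$. Partition
\[
Y=\begin{pmatrix}a&b^T\\ b&B\end{pmatrix},\qquad g=\begin{pmatrix}g_1\\ \bar g\end{pmatrix}.
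\]
Direct calculation gives $\nF{Y_0'}^2=T_1+T_2$, where
\[
T_1=\nF B^2+2\nrm{B\bar g}^2/g_1^2,\qquad T_2=(a+2b^T\bar g/g_1)^2 .
\]
A standard Cauchy variable $\xi$ satisfies $\E\log(1+s^2\xi^2)=2\log(1+|s|)$ and $\E\log(a+s\xi)^2=\log(a^2+s^2)$. Diagonalizing $B$ and using concavity of the logarithm, we find
\[
e^{\E\log T_1}\ge(1+\sqrt2)^2\nF B^2,\qquad e^{\E\log T_2}=a^2+4\nrm b^2 .
\]
Jensen's inequality for the convex function $\log(e^s+e^{s'})$ now gives
\[
\E\log\nF{Y_0'}^2\ge\log\bigl(2\nF B^2+4\nrm b^2+a^2\bigr)=\log(2-a^2).
\]

For general $S$, scale so that $S=e_1e_1^T+\bar S$ with $\tr\bar S=\omega=\omega(S)$. Then
\[
z=\frac{g_1e_1+\bar Sg}{g_1^2+r},\qquad r=g^T\bar Sg,\qquad \E r=\omega,\qquad \E\nrm{\bar Sg}^2\le\omega^2 .
\]
Thus $\nF{Y'-Y_0'}\le2\nrm{Yg}\nrm{z-e_1/g_1}$ tends to zero in probability as $\omega\to0$, uniformly. By (a), $\log\nF{Y'}$ and $\log\nF{Y_0'}$ are uniformly bounded in mean square. Their difference therefore tends to zero in probability, and hence in mean, uniformly.

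(c) Changing the sign of $Y$ if necessary, write $Y=e_1e_1^T+N$ with $\nF N^2\le2\beta$. Then
\[
Y_0'=-e_1e_1^T+N-(Nge_1^T+e_1g^TN)/g_1 .
\]
With the estimate in (b), this shows that for small enough $\beta$ we have $\nF{Y'+e_1e_1^T}\le0.01$ with probability at least $0.99$. The independent events $g_1^2\ge1$ and $r\le2\omega$ have probabilities at least $0.31$ and $1/2$. All three events therefore occur with probability at least $1/8$. When they do,
\[
S'_{11}=\frac r{g_1^2+r}\le2\omega,\qquad \tr S'-S'_{11}=\omega-\frac{\nrm{\bar Sg}^2}{g_1^2+r}\ge\omega(1-r)\ge\frac\omega2 ,
\]
so $S'_{11}\le\frac45\tr S'$. If also $\omega(S')\le\beta$, the top eigenvector $\alpha'$ of $S'$ satisfies $(e_1^T\alpha')^2\le S'_{11}/\nrm{S'}\le0.9$. Hence $\chi(S',Y')\le(0.91/0.99)^2\le1-\beta$.
\end{proof}

In the setting of Theorem~\ref{thm:lower}, let $X_k$ consist of the first $k$ columns of $X$, and put $S_k=D^2/X_k$.

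\begin{lem}\label{lem:gap}
If $\rho\le1/2$, then $\E\,\omega(S_k)^{1/8}\le C\rho^{1/4}$ for $1\le k\le n-2$.
\end{lem}

\begin{proof}
Let $z_i^T$ be the rows of $X_k$, and let $T$ be its leading $k\times k$ block. In \eqref{eq:var}, choose $f$ to annihilate the first $k$ entries of $y-X_kf$. This gives
\[
S_k\preceq\sum_{i>k}d_i^2\,l_il_i^T,\qquad l_i=e_i-\begin{pmatrix}T^{-T}z_i\\0\end{pmatrix}.
\]
The variable $\nrm{T^{-T}z_i}^2$ is distributed as a ratio of independent chi-square variables with $k$ and $1$ degrees of freedom. Hence $\E\nrm{l_i}^{1/2}\le Ck^{1/4}$. Compressing to the orthogonal complement of $l_{k+1}$ gives $\tr S_k-\nrm{S_k}\le\sum_{i\ge k+2}d_i^2\nrm{l_i}^2$. Therefore
\[
\E(\tr S_k-\nrm{S_k})^{1/4}\le C(kd_{k+2}^2)^{1/4}.
\]

Next let $y$ be a unit vector with $X_k^Ty=0$ that is supported on the first $k+1$ coordinates. Up to sign, it is uniform on the sphere of $\R^{k+1}$. By \eqref{eq:section}, $1/\nrm{S_k}\le y^TD^{-2}y$, and so
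\[
\E\,\nrm{S_k}^{-1}\le\frac1{k+1}\sum_{i\le k+1}d_i^{-2}\le\frac2{kd_{k+1}^2}.
\]
The Cauchy--Schwarz and Jensen inequalities combine these two bounds into the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A dot denotes the derivative at $t=0$, and undotted quantities are evaluated at $t=0$. Let $\Phi_k$ be the derivative of $Q_kQ_k^T$. Its range lies in that of $A_k$, and $\Phi_1=-2q_1q_1^T$. For $k\ge2$, the vector $\dot v_k=-\Phi_{k-1}a_k$ is orthogonal to $v_k$. Thus $\dot r_{kk}=0$ and
\begin{equation}\label{eq:Phi}
\dot q_k=-\frac{\Phi_{k-1}a_k}{r_{kk}},\qquad \Phi_k=\Phi_{k-1}+\dot q_kq_k^T+q_k\dot q_k^T .
\end{equation}
Let $g^{(k)}$ be column $k$ of $X$, and put $Y_k=D\Phi_kD$. We have
\[
a_k=Dg^{(k)},\qquad \frac{Dq_k}{r_{kk}}=\frac{S_{k-1}g^{(k)}}{g^{(k)T}S_{k-1}g^{(k)}} .
\]
So $(S_k,Y_k)$ is obtained from $(S_{k-1},Y_{k-1})$ by the step \eqref{eq:forward}, with the independent Gaussian vector $g^{(k)}$. Applying \eqref{eq:Phi} for $k=n$ and $k=n-1$ gives
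\begin{equation}\label{eq:amp}
\mathcal A=\frac{|g^{(n)T}Y_{n-2}\,g^{(n-1)}|}{r_{n-1,n-1}\,r_{nn}} .
\end{equation}

We now show that $Y_k$ grows exponentially. Let $c_1=\frac1{64}\log(1+\beta)$. Choose $\omega_0\in(0,\beta]$ so that the error term in Lemma~\ref{lem:drift}(b) is at most $c_1$ when $\omega(S)\le\omega_0$. Put
\[
L_k=\log\frac{\nF{Y_{k+1}}^2}{\nF{Y_k}^2},\qquad p_k=\Prob\bigl(\chi(S_k,Y_k)\le1-\beta\bigr),\qquad p_*=\max_{1\le k\le n-2}\Prob\bigl(\omega(S_k)>\omega_0\bigr).
\]
For $k\le n-2$, almost surely $S_k$ has rank at least two, so $\omega(S_k)>0$. Also $Y_k\ne0$ almost surely, by Lemma~\ref{lem:drift}(a). For $1\le k\le n-3$, parts (a) and (b) of that lemma give the first of the following inequalities, and part (c) gives the second:
\[
\E L_k\ge64c_1p_k-c_1-Cp_*,\qquad p_{k+1}\ge\tfrac18(1-p_k-p_*)-p_* .
\]
Hence $p_k+p_{k+1}\ge1/8-2p_*$, and $\E L_k+\E L_{k+1}\ge6c_1-Cp_*$ for $1\le k\le n-4$. By Lemma~\ref{lem:gap}, we can fix $\rho\le1/2$ so small that this is at least $c_1$.

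For the initial value, write $g=g^{(1)}$. Then $\nF{Y_1}=2\,g^TD^4g/(g^TD^2g)\ge2d_1^4g_1^2/(g^TD^2g)$. Since $\tr D^2\le2d_1^2$, we have $\E\log\nF{Y_1}\ge\log d_1^2-C$. Adding the increments in pairs gives
\[
\E\log\nF{Y_{n-2}}\ge\log d_1^2+cn-C .
\]

For fixed symmetric $Y$, concavity of the logarithm gives $\E\log\nrm{Yg}\ge\log\nF Y-C$. So the numerator of \eqref{eq:amp} has expected logarithm at least $\log d_1^2+cn-C$. For the denominator, let $T$ be the leading block of $X$ of order $n-2$. The Cauchy--Binet formula gives
\[
r_{n-1,n-1}\,r_{nn}=\Bigl(\frac{\det G_n}{\det G_{n-2}}\Bigr)^{1/2}\le d_{n-1}d_n\,\frac{|\det X|}{|\det T|}.
\]
The squared determinant of a Gaussian matrix of order $j$ is distributed as a product of chi-square variables with $1,\ldots,j$ degrees of freedom. The last quotient therefore has expected logarithm at most $\log n$. Absorbing $\log n$ into $cn-C$ completes the proof.
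\end{proof}

\end{document}
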